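# Posterior mode classifiers, Viterbi decoders, and the number of hidden states

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hidden Markov models (HMMs) and linear-chain conditional random fields (LC-CRFs) have the same posterior distributions. Each is used with two classifiers, Maximum Posterior Mode (MPM) and Maximum a Posteriori (MAP). We ask whether these classifiers are also interchangeable: is the MPM of a model the MAP of another model, possibly with more hidden states? First, we show that exact conversion has a superpolynomial cost. There is a two-state HMM with $N$ binary observations whose MPM requires $\exp(cN^{1/3})$ states, whatever real parameters are used. For two-state HMMs with Gaussian noise, no finite number of states suffices, already for $N=5$. Second, we show that for a fixed number of labels, polynomially many states suffice if errors are tolerated when posterior probabilities nearly tie. The first result rests on a new lower bound for deciding, by a maximum of sums, on which side of a line a point lies.

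## 1. Introduction

Let $x_{1:N}=(x_1,\ldots,x_N)$ be hidden labels in a set $\Lambda$ with $k$ elements, and let $y_{1:N}$ be observations in a set $\Omega$. An LC-CRF [1] is a conditional distribution

$$p(x_{1:N}|y_{1:N})=\frac1{\kappa(y_{1:N})}\exp\Big[\sum_{n=1}^{N-1}V_n(x_n,x_{n+1})+\sum_{n=1}^N U_n(x_n,y_n)\Big].\tag{1.1}$$

We call the bracket the "score" of $x_{1:N}$. The posterior of an HMM [2] with positive parameters has this form. Azeraf, Monfrini and Pieczynski [3] proved the converse for finite $\Omega$.

Two classifiers are considered in [3]. The MPM maximizes $p(x_n|y_{1:N})$ for each $n$, and is computed by the forward-backward recursions. The MAP maximizes $p(x_{1:N}|y_{1:N})$, and is computed by the Viterbi algorithm. It is stressed in [3, Remark 1] that the true MPM can be obtained by running the recursions on a deliberately wrong model. We ask whether a wrong model can also replace one algorithm with the other.

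**Definition 1**

Let $p$ be an LC-CRF (1.1).

(i) A "Viterbi decoder with $K$ states" is an LC-CRF $q(s_{1:N}|y_{1:N})$ with a state set $\Sigma$ of size $K$ and arbitrary real potentials, together with maps $\ell_n:\Sigma\to\Lambda$. Its "outputs" at $y_{1:N}$ are the sequences $(\ell_1(s_1),\ldots,\ell_N(s_N))$, where $s_{1:N}$ maximizes $q(s_{1:N}|y_{1:N})$.

(ii) For $\gamma\ge0$, the decoder is "$\gamma$-accurate" if, for every $y_{1:N}$, every output $\hat x_{1:N}$ and every $n$,

$$p(\hat x_n|y_{1:N})\ge\max_{x_n}p(x_n|y_{1:N})-\gamma.\tag{1.2}$$

(iii) $K_\gamma(p)$ is the least number of states of a $\gamma$-accurate decoder, and is infinite if there is none.

For finite $\Omega$, these decoders are the MAP classifiers of HMMs in which several states may carry the same label [3]. In that case $K_0(p)\le|\Omega|^N$, since a state can store all the observations. Conversion in the other direction needs no extra state. Indeed, if the MAP is always unique, multiplying the potentials by a large constant gives it probability above $1/2$, which makes it the MPM.

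We make two contributions.

(a) We show that exact conversion of MPM into MAP has no polynomial bound.

For $k=|\Omega|=2$ we construct $p$ with $K_0(p)\ge\exp(cN^{1/3})$ (Proposition 2). For two-state homogeneous HMMs with Gaussian noise and $N\ge5$, we obtain $K_\gamma(p)\ge\exp(c\log^{1/3}(1/\gamma))$, hence $K_0(p)=\infty$ (Proposition 3). Both bounds hold even if only the first label has to be correct.

A decision of a Viterbi decoder compares two maxima of sums, as in the max-plus threshold functions of [4]. Two standard lower bound methods for such comparisons use sign-rank and the absence of large monochromatic rectangles (see [4, 5]). Neither applies here. An MPM decision between two labels has bounded sign-rank across every cut of the chain, and so has large monochromatic rectangles [6].

The closest results we know concern points and lines. The incidence bounds of [7] separate relations defined by linear inequalities from relations involving products, but lose a logarithmic factor for each inequality. Matrices of sign-rank three with exponentially small discrepancy are given in [8]. As far as we know, at resolution $\delta$ these methods give no more than powers of $\log(1/\delta)$ for our problem. Proposition 1 gives a bound exceeding every such power, with no restriction on the size or precision of the potentials.

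(b) We show that approximate conversion has a polynomial cost for fixed $k$.

For example, $K_\gamma(p)\le\lceil8N/\gamma^2\rceil+1$ for two labels (Proposition 4). The construction discretizes the Bethe free energy, an idea due to Korč, Kolmogorov and Lampert [9]; see also Weller and Jebara [10]. What we add is a bound that depends neither on the potentials nor on $\Omega$. The hybrid decoders of [11] are of a different kind, since their scores contain posterior marginals computed beforehand.

## 2. Maxima of sums and the side of a line

In this section $C$ and $c$ are positive absolute constants, which may change from line to line. Let $S=[-1,1]^2$. For $a,b\in\mathbb R^2$, set

$$h(a,b)=a_1b_1+a_2+b_2.\tag{2.1}$$

The sign of $h$ tells on which side of the line indexed by $b$ the point $a$ lies.

For $A,B\subset S$, a "representation on $A\times B$ with $K$ terms and tolerance $\delta$" consists of functions $P_r:A\to\mathbb R$, $Q_r:B\to\mathbb R$ and signs $\epsilon_r$, $1\le r\le K$, with the following property. Whenever $|h(a,b)|\ge\delta$, every $r$ maximizing $P_r(a)+Q_r(b)$ satisfies $\epsilon_r=\operatorname{sign}h(a,b)$.

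We will show that $K$ must be large. The plan is to find a smaller product on which a fixed proportion of the terms is useless, but which the surface $h=0$ still crosses substantially. We magnify this product and repeat until one term is left.

To measure crossing, define

$$E_t(f,g)=\int_{\mathbb R^3}f(a_1,a_2)\,g(b_1,t-a_2-a_1b_1)\,da_1da_2db_1,\qquad E=E_0.\tag{2.2}$$

We write $e=(a,b)$ for a point of the surface $h=0$, and $de=da_1da_2db_1=db_1db_2da_1$. The symbol $\|\cdot\|$ denotes the $L^{5/3}$ norm. A "$\rho$-cell" is a square $[i\rho,(i+1)\rho)\times[j\rho,(j+1)\rho)$ with $i,j\in\mathbb Z$.

We need four lemmas. The first is a form of the classical smoothing property of the Radon transform [12]. Its use for comparing incidences at two scales follows the high-low method (see [13]).

**Lemma 1**

Let $f,g\in L^{5/3}$ be supported in $[-10,10]^2$. Then

(i) $|E_t(f,g)|\le C\|f\|\|g\|$ and $|E_t(f,g)-E(f,g)|\le C|t|^{1/5}\|f\|\|g\|$;

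(ii) for $0<\rho\le1$ there is a function $0\le w_\rho(a,b)\le\rho^{-5/11}$, independent of $f,g$ and constant on products of $\rho$-cells, such that $E^\rho(f,g)=\iint w_\rho(a,b)f(a)g(b)\,da\,db$ satisfies

$$|E(f,g)-E^\rho(f,g)|\le C\rho^{1/11}\|f\|\|g\|.\tag{2.3}$$

**Proof of Lemma 1.**

1. First let $f,g$ be smooth and supported in $[-11,11]^2$. Let $\tilde f,\tilde g$ be their Fourier transforms in the second variable. The Fourier transform of $t\mapsto E_t(f,g)$ is

$$\iint\tilde f(a_1,\xi)\,\tilde g(b_1,\xi)\,e^{-i\xi a_1b_1}\,da_1db_1.$$

By the Hölder and Hausdorff–Young inequalities, its modulus is at most $C|\xi|^{-2/5}\alpha(\xi)\beta(\xi)$, where $\alpha(\xi)=\|\tilde f(\cdot,\xi)\|$ and $\beta(\xi)=\|\tilde g(\cdot,\xi)\|$. The Minkowski and Hausdorff–Young inequalities give $\|\alpha\|_{5/2}\le C\|f\|$ and $\|\beta\|_{5/2}\le C\|g\|$. Fourier inversion and Hölder's inequality then give

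$$|E_t(f,g)-E(f,g)|\le C\Big(\int\min(1,|t\xi|)^5\,\xi^{-2}d\xi\Big)^{1/5}\|f\|\|g\|=C|t|^{1/5}\|f\|\|g\|.$$

Since $E_t(f,g)=0$ for $|t|\ge200$, the first bound follows too. Fatou's lemma extends the first bound to nonnegative $f,g\in L^{5/3}$. Thus $E_t$ is a bounded bilinear form, and (i) follows by density.

2. Let $\Delta=\rho^{5/11}$ and $\chi(t)=\Delta^{-1}\max(0,1-|t|/\Delta)$. By (i), the quantity $\iint\chi(h)fg=\int\chi(t)E_t(f,g)\,dt$ is within $C\Delta^{1/5}\|f\|\|g\|$ of $E(f,g)$. Define $w_\rho$ on each product of cells as the value of $\chi(h)$ at its center. On the supports, $|w_\rho-\chi(h)|\le C\rho\Delta^{-2}$. As $\Delta^{1/5}=\rho\Delta^{-2}=\rho^{1/11}$, this proves (ii) □

For measurable $A,B\subset S$, let

$$\Phi(A,B)=\sup\{E(f,g):\ f=0\text{ off }A,\ g=0\text{ off }B,\ \|f\|,\|g\|\le1\}.\tag{2.4}$$

Assume $\Phi=\Phi(A,B)>0$. By (2.3), $E$ is a uniform limit of forms of finite rank. Weak compactness therefore shows that the supremum is attained, and we may take $f,g\ge0$ of norm one.

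Let $\mu$ be the probability measure $\Phi^{-1}f(a)g(b)\,de$ on $A\times B$. For $A'\subset A$ and $B'\subset B$, we write $\mu(A')=\mu(A'\times B)$ and $\mu(B')=\mu(A\times B')$.

**Lemma 2**

The measure $\mu$ has the following properties.

(i) $\mu(A'\times B')\le[\mu(A')\mu(B')]^{3/5}$.

(ii) If $\mu(A'),\mu(B')\ge0.45$, then $\mu(A'\times B')>0.01$.

(iii) For $L\ge1$, both $\mu(f>L)$ and $\mu(g>L)$ are at most $CL^{-1/9}/\Phi$.

(iv) Let $T=\{(a,b):P(a)+Q(b)\ge0\}$, where $P,Q$ are measurable and take finitely many values. If $\mu(G\cap T)\ge\beta>0$, then some product $A'\times B'\subset T$ satisfies $\mu(G\cap(A'\times B'))\ge c\beta^{11}$.

**Proof of Lemma 2.**

1. The function $t\mapsto E(f+tf1_{A'},g)-\Phi\|f+tf1_{A'}\|$ is maximal at $0$. Differentiating gives $\mu(A')=\int_{A'}f^{5/3}$, and similarly $\mu(B')=\int_{B'}g^{5/3}$. Now (i) is the inequality $E(f1_{A'},g1_{B'})\le\Phi\|f1_{A'}\|\|g1_{B'}\|$.

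2. The marginals have no atoms, so we may shrink both sets to mass exactly $0.45$. Applying (i) to $A'\times(B\setminus B')$ gives $\mu(A'\times B')\ge0.45-(0.45\cdot0.55)^{3/5}>0.01$.

3. We have $\|f1_{f>L}\|_1\le L^{-2/3}$. Lemma 1(ii) gives $\Phi\,\mu(f>L)\le C(\rho^{1/11}+\rho^{-5/11}L^{-2/3})$. Take $\rho=L^{-11/9}$. The same argument applies to $g$.

4. Let $m=\lceil(4/\beta)^5\rceil$. Partition $A$ into $m$ sets $A^i$ of mass $1/m$, in nondecreasing order of $P$. Partition $B$ into sets $B^j$ in the same way, using $Q$.

If $A^i\times B^j$ meets $T$, then $A^{i'}\times B^{j'}\subset T$ for all $i'>i$, $j'>j$. Hence each diagonal $i-j=\text{const}$ contains at most one product meeting both $T$ and its complement. By (i), these products have total mass at most $2m\cdot m^{-6/5}\le\beta/2$. One of the products contained in $T$ therefore meets $G$ in mass at least $\beta/(2m^2)$ □

We now describe the magnification, which is the usual anisotropic rescaling of points and lines (see [13]). For $e=(a,b)$ with $h(a,b)=0$, set

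$$\sigma_e(a')=(a_1+\rho a_1',\ a_2-\rho b_1a_1'+\rho^2a_2'),\qquad \tau_e(b')=(b_1+\rho b_1',\ b_2-\rho a_1b_1'+\rho^2b_2').$$

A direct calculation gives

$$h(\sigma_e(a'),\tau_e(b'))=\rho^2h(a',b').\tag{2.5}$$

Write $f_e=1_S\cdot(f\circ\sigma_e)$ and $g_e=1_S\cdot(g\circ\tau_e)$. The next lemma says that, on average, magnification costs only a constant factor in the ratio $E(f,g)/(\|f\|\|g\|)$.

**Lemma 3**

Let $f,g\ge0$ be supported in $S$. Then

(i) $\int E(f_e,g_e)\,de=E(1_S,1_S)\,E(f,g)$;

(ii) if $\|f\|,\|g\|\le1$, if $f,g\le L$ with $L\ge2$, and if $\rho\le L^{-200}$ is a power of $1/2$, then $\int\|f_e\|\|g_e\|\,de\le C$.

**Proof of Lemma 3.**

1. Fix $(a',b')$ with $h(a',b')=0$. By (2.5), the map $e\mapsto(\sigma_e(a'),\tau_e(b'))$ sends the surface to itself. In the coordinates $(a_1,a_2,b_1)$ it is affine with determinant one. Fubini's theorem gives (i).

2. The integrand in (ii) vanishes unless $|a_1|,|b_1|<2$. Let $F=f^{5/3}$ and

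$$F_\theta(a)=\int_SF(a_1+\rho a_1',\,a_2-\rho\theta a_1'+\rho^2a_2')\,da',\qquad\varphi(a,\theta)=F_\theta(a)^{3/5}.$$

Then $\|f_e\|=\varphi(a,b_1)$. Define $\psi$ from $g$ in the same way, so that $\|g_e\|=\psi(b,a_1)$. Both functions are at most $3L$.

We first show that $\varphi$ depends little on $\theta$. With $\operatorname{sinc}t=(\sin t)/t$,

$$\hat F_\theta(\xi)=4\hat F(\xi)\operatorname{sinc}(\rho\xi_1-\rho\theta\xi_2)\operatorname{sinc}(\rho^2\xi_2).$$

Shift $\theta$ by $\omega$, where $|\omega|\le\varepsilon\le1$, and put $z=\rho|\xi_2|$. The squared change of the first sinc factor, integrated over $\theta\in[-2,2]$, is at most $C\min(z^2\varepsilon^2,1/z)\le C\varepsilon^{2/3}$. Since $\|F\|_2^2\le L^{5/3}$, Plancherel's theorem gives

$$\int_{-2}^2\|F_{\theta+\omega}-F_\theta\|_2^2\,d\theta\le C\varepsilon^{2/3}L^{5/3}.$$

The supports are bounded and $|s^{3/5}-t^{3/5}|\le|s-t|^{3/5}$, so Hölder's inequality yields

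$$\int_{-2}^2\!\int|\varphi(a,\theta+\omega)-\varphi(a,\theta)|\,da\,d\theta\le C\varepsilon^{1/5}L^{1/2}.\tag{2.6}$$

The same bound holds for $\psi$.

3. Choose $\varepsilon\in(L^{-8}/2,L^{-8}]$ to be a power of $1/2$, and cut $[-2,2)$ into intervals of length $\varepsilon$. For such an interval $\Theta$, let $\varphi_\Theta$ and $\psi_\Theta$ be the averages of $\varphi(\cdot,\theta)$ and $\psi(\cdot,\theta)$ over $\theta\in\Theta$. By (2.6),

$$\int\|f_e\|\|g_e\|\,de\le\sum_{\Theta,\Xi}E\big(\varphi_\Theta1_{a_1\in\Xi},\ \psi_\Xi1_{b_1\in\Theta}\big)+C\varepsilon^{1/5}L^{3/2}.\tag{2.7}$$

The last term is at most $C$. Replacing $E$ by $E^\rho$ in the sum costs at most $C\varepsilon^{-2}\rho^{1/11}L^2\le C$.

For a $\rho$-cell $I$, let $I^+$ be the concentric square of side $7\rho$. Let $f^\sharp$ equal $(4\rho^{-2}\int_{I^+}F)^{3/5}$ on each $I$. Then $\|f^\sharp\|^{5/3}\le196$, and concavity gives $\int_I\varphi(a,\theta)\,da\le\int_If^\sharp$ for $|\theta|\le2$. Define $g^\sharp$ likewise.

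As $\varepsilon$ is a multiple of $\rho$, each product of cells contributes to at most one term of the sum in (2.7). With $E^\rho$ in place of $E$, that sum is thus at most $E^\rho(f^\sharp,g^\sharp)$, which is at most $C$ by Lemma 1 □

The fourth lemma is the main step. It uses the duality of optimal transport with a capacity constraint (see [14]), here only as a finite linear program. We call a representation "simple" if its functions are measurable and take finitely many values.

**Lemma 4**

Suppose that $A\times B$ carries a simple representation with $K\ge2$ terms and tolerance $\delta$, and that $\Phi(A,B)\ge\lambda$ with $0<\lambda\le1$. Then there are $\tilde A,\tilde B\subset S$ with $\Phi(\tilde A,\tilde B)\ge K^{-C}\lambda$, such that $\tilde A\times\tilde B$ carries a simple representation with at most $0.975K$ terms and tolerance $(K/\lambda)^C\delta$.

**Proof of Lemma 4.** Take $f,g,\mu$ as in Lemma 2, and set

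$$\eta=\frac1{1000K},\qquad R=\frac{400}{\eta^2}.$$

Choose $L\ge2$ such that $\mu(f>L),\mu(g>L)\le\eta$. Choose a power of $1/2$, $\rho\le L^{-200}$, such that for all $A'\subset A$ and $B'\subset B$,

$$\big|\mu(A'\times B')-\Phi^{-1}E^\rho(f1_{A'},g1_{B'})\big|\le1/R.\tag{2.8}$$

By Lemma 2(iii) and (2.3), this is possible with $\rho\ge(\lambda/K)^C$. All cells below are $\rho$-cells.

Observe that a term can be deleted on a product where it nowhere exceeds a retained term. Indeed, the maximum is unchanged and no new maximizer appears. In steps 1–4 we find sets $A^*\subset A\cap\{f\le L\}$, $B^*\subset B\cap\{g\le L\}$ and a family $\mathcal G$ of pairs of cells such that

$$\sum_{(I,J)\in\mathcal G}\mu\big((A^*\cap I)\times(B^*\cap J)\big)\ge K^{-C},\tag{2.9}$$

and such that $0.975K$ terms suffice on each product in this sum.

1. *Small $K$.* Let $K<40$. One of the sets $\{P_1+Q_1\ge P_2+Q_2\}$ and $\{P_1+Q_1\le P_2+Q_2\}$ has mass at least $1/2$. Apply Lemma 2(iv) to it with $G=\{f\le L\}\times\{g\le L\}$, and intersect the resulting product with $G$. On this product $K-1\le0.975K$ terms suffice, and we let $\mathcal G$ contain all pairs of cells. In steps 2–4 we assume $K\ge40$.

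2. *A threshold.* Let $H=\max_r(P_r+Q_r)$. Partition $A$ into finitely many pieces, each lying in one cell, on which all $P_r$ and $1_{f>L}$ are constant. Partition $B$ likewise.

Consider the measures $\nu$ on the finite set of products of pieces that have the same marginals as $\mu$ and satisfy $0\le\nu\le R\mu$. Choose one that maximizes $\int H\,d\nu$. Linear programming duality provides functions $u$ on $A$ and $v$ on $B$, constant on pieces, such that

$$\nu=R\mu\ \text{ on }\{H>u+v\},\qquad\nu=0\ \text{ on }\{H<u+v\}.\tag{2.10}$$

In particular, $\mu(H>u+v)\le1/R$.

3. *Where a term can exceed the threshold.* For $A'\subset A$, let $[A']$ be the part of $A$ covered by the cells $I$ with $\int_{I\cap A'}f>\eta\int_If$. Define $[B']$ likewise, using $g$. The kernel of $E^\rho$ is nonnegative and constant on products of cells, so (2.8) gives

$$\mu([A']\times[B'])\le\eta^{-2}\big(\mu(A'\times B')+1/R\big)+1/R,\tag{2.11}$$

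$$\mu(A'\setminus[A']),\ \ \mu(B'\setminus[B'])\le\eta(1+1/R)+1/R\le2\eta.\tag{2.12}$$

Fix $r$. Let $t$ be the largest value of $P_r-u$ for which $A'=\{P_r-u\ge t\}$ satisfies $\mu([A'])\ge0.45$. Such a value exists, since $\mu([A])=1$. Put

$$A_r=\{P_r-u>t\},\qquad B_r=\{Q_r-v>-t\}.$$

By maximality of $t$, we have $\mu([A_r])<0.45$. Moreover $H>u+v$ on $A'\times B_r$, so (2.11) gives $\mu([A']\times[B_r])\le2/400+1/R<0.01$. By Lemma 2(ii), $\mu([B_r])<0.45$. Finally, by construction,

$$P_r(a)+Q_r(b)\le u(a)+v(b)\quad\text{if }a\notin A_r\text{ and }b\notin B_r.\tag{2.13}$$

4. *Deleting terms.* Let

$$Z=\{f>L\}\cup\bigcup_r(A_r\setminus[A_r]),\qquad Z'=\{g>L\}\cup\bigcup_r(B_r\setminus[B_r]).$$

By (2.12), each has mass at most $0.003$. Let $n(a,b)$ count the indices $r$ for which $a\in[A_r]$ or $b\in[B_r]$. The set of these indices depends only on the cells containing $a$ and $b$. Let $\mathcal G$ consist of the pairs of cells on which $n\le0.95K$.

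All the sets just defined are unions of pieces, and $\nu$ has the marginals of $\mu$. Therefore $\int n\,d\nu\le0.9K$. By Markov's inequality, the set

$$G=\{(a,b):\ n(a,b)\le0.95K,\ a\notin Z,\ b\notin Z'\}$$

has $\nu(G)\ge1/19-0.006>0.04$. By (2.10) and $\nu\le R\mu$, there is an index $r_0$ such that

$$\mu\big(G\cap\{P_{r_0}+Q_{r_0}\ge u+v\}\big)\ge0.04/(RK).$$

Apply Lemma 2(iv), and remove $Z$ and $Z'$ from the two factors of the resulting product. We obtain $A^*\times B^*$ satisfying (2.9), on which $P_{r_0}+Q_{r_0}\ge u+v$.

Let $(I,J)\in\mathcal G$, and let $r$ be an index not counted by $n$ on this pair. Then $A^*\cap I$ avoids both $[A_r]$ and $Z$, hence avoids $A_r$. Similarly, $B^*\cap J$ avoids $B_r$. By (2.13), term $r$ nowhere exceeds term $r_0$ on $(A^*\cap I)\times(B^*\cap J)$. Thus $0.95K+1\le0.975K$ terms suffice there.

5. *Magnifying.* Let $f^I=f1_{A^*\cap I}$ and $g^J=g1_{B^*\cap J}$. By (2.9) and Lemma 3(i),

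$$\int\sum_{(I,J)\in\mathcal G}E(f^I_e,g^J_e)\,de\ge K^{-C}\lambda.$$

Only points $e$ with $|a_1|,|b_1|<2$ contribute. For them, each of $\sigma_e(S)$ and $\tau_e(S)$ meets at most $49$ cells. Lemma 3(ii), applied to $f1_{A^*}$ and $g1_{B^*}$, therefore gives

$$\int\sum_{(I,J)\in\mathcal G}\|f^I_e\|\|g^J_e\|\,de\le C.$$

Hence for some $e$ and some $(I,J)\in\mathcal G$,

$$E(f^I_e,g^J_e)\ge K^{-C}\lambda\,\|f^I_e\|\|g^J_e\|>0.$$

Set $\tilde A=S\cap\sigma_e^{-1}(A^*\cap I)$ and $\tilde B=S\cap\tau_e^{-1}(B^*\cap J)$. Then $\Phi(\tilde A,\tilde B)\ge K^{-C}\lambda$. By (2.5), composing the retained terms with $\sigma_e$ and $\tau_e$ gives a simple representation on $\tilde A\times\tilde B$ with tolerance $\delta/\rho^2$ □

**Proposition 1.** *Every representation on $S\times S$ with $K$ terms and tolerance $\delta>0$ satisfies*

$$\log(1/\delta)\le C\log^3(2K).\tag{2.14}$$

**Proof of Proposition 1.** Take a finite $\delta$-net of $S$, and evaluate each $P_r$ and $Q_r$ at the nearest point of the net. This gives a simple representation with tolerance $5\delta$.

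Let $\lambda_0=\min(1,\Phi(S,S))$, a positive absolute constant. Apply Lemma 4 repeatedly until one term remains. This takes $j^*\le40\log K$ steps. After $j$ steps, $\Phi$ is at least $\lambda_j=\lambda_0K^{-Cj}$. The final tolerance is at most

$$\delta^*=5\delta\prod_{j<j^*}(K/\lambda_j)^C\le\delta\exp\big(C\log^3(2K)\big).$$

The last term has only one sign. Thus, for $t=\delta^*$ or for $t=-\delta^*$, the final product contains no pair with $h=t$, and $E_t$ vanishes on functions supported in its factors. Lemma 1(i) gives $\lambda_{j^*}\le C(\delta^*)^{1/5}$. Taking logarithms gives (2.14) □

**Remark 1**

A rectangle decision list outputs the sign attached to the first product of the list that contains $(a,b)$. Such a list is a representation: use decreasing priorities, and very negative values of $P_r,Q_r$ outside the factors. The sign matrix of $h$ on $n$-bit inputs has sign-rank at most three. By Proposition 1, it nevertheless requires lists of length $\exp(cn^{1/3})$ for large $n$.

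## 3. MPM classifiers as MAP classifiers

### 3.1. Exact conversion

Let $\Lambda=\{0,1\}$, and set $D=p(x_1=1|y_{1:N})-p(x_1=0|y_{1:N})$. We will encode a point in the middle observations, and a line in the observations at the two ends.

**Lemma 5**

Let $1\le i<j\le N$ and $\delta>0$. Suppose that $y_{i+1:j-1}$ is a function of $a\in S$, and that $(y_{1:i},y_{j:N})$ is a function of $b\in S$. Suppose that, whenever $|h(a,b)|\ge\delta$, the number $D$ has the sign of $h(a,b)$ and $|D|>\gamma$. Then, with an absolute constant $C$,

$$\log(1/\delta)\le C\log^3(2K_\gamma(p)).\tag{3.1}$$

**Proof of Lemma 5.** Take a $\gamma$-accurate decoder with $K$ states. Sort its paths into at most $2K^2$ nonempty classes according to $(\ell_1(s_1),s_i,s_j)$. Within a class, the states strictly between positions $i$ and $j$ can be optimized independently of the others. The best score of the class therefore has the form $P(a)+Q(b)$.

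Give the class the sign $+$ if $\ell_1(s_1)=1$, and the sign $-$ otherwise. By (1.2) for $n=1$, this is a representation with tolerance $\delta$, and Proposition 1 applies □

**Proposition 2.** *There is $c>0$ such that, for every sufficiently large $N$, some LC-CRF $p$ with two labels and two observation values satisfies*

$$K_\gamma(p)\ge\exp(cN^{1/3})\qquad\text{for }0\le\gamma\le2^{-N/4}.\tag{3.2}$$

By [3, Proposition 1], this $p$ is the posterior of a two-state HMM.

**Proof of Proposition 2.** Let $\Omega=\{-1,1\}$ and $m=\lfloor N/4\rfloor$. Divide the first $4m$ positions into four consecutive blocks of length $m$. If $n$ is the $l$-th position of a block, set $U_n(1,y)=3\cdot2^{-l}y$. All other values of the $U_n$ are zero. Let $\log w_j$ be the sum of $U_n(1,y_n)$ over block $j$. By choosing the observations of that block, we can bring $\log w_j$ within $3\cdot2^{-m}$ of any number in $[-3,3]$.

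Set $V_n(x,x)=0$, and $V_n(x,x')=-T$ for $x\ne x'$, with the single exception $V_{2m}(1,0)=0$. As $T\to\infty$, only three label sequences keep a positive weight: all zeros, ones up to position $2m$ followed by zeros, and all ones. Their weights are $1$, $w_1w_2$ and $w_1w_2w_3w_4$. Fix $T$ so large that, for all observations, the log-odds of $x_1=1$ are within $2^{-m}$ of $\log[w_1w_2(1+w_3w_4)]$.

For $a,b\in S$, consider the targets

$$W_1=\frac1{8+2b_1-b_2},\qquad W_2=4-2a_1+a_2,\qquad W_3=\frac{2+a_1}{W_2},\qquad W_4=2+b_1.$$

Their logarithms lie in $[-3,3]$, and

$$W_1W_2(1+W_3W_4)=1+W_1h(a,b).\tag{3.3}$$

Choose the observations so that $|\log w_j-\log W_j|\le3\cdot2^{-m}$. Blocks 2 and 3 then depend only on $a$, and blocks 1 and 4 only on $b$. Fix any remaining observations.

The log-odds are within $13\cdot2^{-m}$ of $\log(1+W_1h)$. Since $1/11\le W_1\le1/5$ and $|h|\le3$, we have $|\log(1+W_1h)|\ge|h|/22$. So if $|h|\ge400\cdot2^{-m}$, the log-odds have the sign of $h$ and modulus at least $5\cdot2^{-m}$. Then $|D|\ge\tanh(2.5\cdot2^{-m})>2^{-m}\ge\gamma$. Lemma 5 with $\delta=400\cdot2^{-m}$ gives (3.2) □

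With continuous observations, no special construction is needed.

**Proposition 3.** *Let $p$ be the posterior of a homogeneous two-state HMM of length $N\ge5$. Assume that the initial distribution is positive, that the transition matrix $M$ is positive with distinct rows, and that the emissions are Gaussian with a common variance and distinct means. Then, for an absolute constant $c>0$ and all sufficiently small $\gamma>0$,*

$$K_\gamma(p)\ge\exp\big(c\log^{1/3}(1/\gamma)\big).\tag{3.4}$$

*In particular, no Viterbi decoder with finitely many states computes the MPM exactly.*

**Proof of Proposition 3.** Fix $y_{6:N}$, and let $\phi(t)=(M_{10}+M_{11}t)/(M_{00}+M_{01}t)$. By the backward recursion, the odds of $x_1=1$ equal $w_1T(w_5)$, where

$$T(t)=\phi\big(w_2\,\phi(w_3\,\phi(w_4\,\phi(t)))\big).$$

Here $w_n$ is the likelihood ratio of $y_n$, with fixed positive factors absorbed in $w_1$ and $w_5$. Each $w_n$ ranges over $(0,\infty)$. The strictly monotone map $\phi$ occurs four times, so $T$ is a Möbius map that is positive and increasing on $(0,\infty)$.

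We claim that the possible maps $T$ form a set with nonempty interior in the Möbius group. Put $d(w)=\operatorname{diag}(1,w)$. Up to a scalar and to multiplication on both sides by matrices $d(w)$, a positive $2\times2$ matrix $G$ is determined by the ratio $G_{00}G_{11}/(G_{01}G_{10})$. For $G=Md(w_3)M$, this ratio differs from $1$ because $M$ is invertible, and it tends to $1$ as $w_3\to0$. It therefore covers an interval. So the matrices $d(w_2)Md(w_3)Md(w_4)$ cover an open set up to scalars. Multiplying by $M$ on both sides proves the claim.

Let $T_0$ be an interior point, and fix a small $\rho>0$. For each $a\in S$ we can choose $y_{2:4}$ so that

$$T(t)=T_0\big((1+\rho a_1)t-\rho a_1+\rho^2a_2\big).$$

For $b\in S$, let $z=1+\rho b_1-\rho^2b_2$. Choose $y_1$ and $y_5$ so that $w_1=1/T_0(z)$ and $w_5=1+\rho b_1$. The odds become $T_0(z+\rho^2h(a,b))/T_0(z)$. Thus $D$ has the sign of $h$, and $|D|\ge c_p|h|$ for some $c_p>0$. Lemma 5 with $\delta=2\gamma/c_p$ gives (3.4). Since $K_0(p)\ge K_\gamma(p)$ for all $\gamma$, we get $K_0(p)=\infty$ □

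### 3.2. Approximate conversion

The observations used above make two labels almost equally probable. For a fixed number of labels, this is the only source of superpolynomial cost.

**Proposition 4.** *Let $p$ be any LC-CRF (1.1), let $\gamma>0$, and let $m=\lceil2k^2N/\gamma^2\rceil$. Then*

$$K_\gamma(p)\le\binom{m+k-1}{k-1}.\tag{3.5}$$

**Proof of Proposition 4.** Let $\Sigma$ be the set of distributions on $\Lambda$ whose values are multiples of $1/m$. Its size is the right side of (3.5). Let $\ell_n(s)$ be a most probable label under $s$. Writing $\operatorname{Ent}$ for entropy, define the potentials

$$V_n'(s,s')=\max_\pi\Big[\sum_{x,x'}\pi(x,x')V_n(x,x')+\operatorname{Ent}(\pi)\Big]-\operatorname{Ent}(s),$$

$$U_n'(s,y)=\sum_xs(x)U_n(x,y)+1_{n=1}\operatorname{Ent}(s),$$

where $\pi$ ranges over the couplings of $s$ and $s'$.

Fix $y_{1:N}$ and let $P=p(\cdot|y_{1:N})$, which is a Markov chain. By the chain rule for entropy, the score of $s_{1:N}$ is

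$$\log\kappa(y_{1:N})-\min_Q\operatorname{KL}(Q\|P),\tag{3.6}$$

where $\operatorname{KL}$ is the Kullback–Leibler divergence and $Q$ ranges over the Markov chains with marginals $s_1,\ldots,s_N$.

Draw $m$ independent sequences from $P$. Let $\hat Q$ be the Markov chain whose distributions of single labels and of consecutive pairs are the empirical ones. Its marginals belong to $\Sigma$. With subscripts denoting marginals, the chain rule gives

$$\operatorname{KL}(\hat Q\|P)\le\operatorname{KL}(\hat Q_1\|P_1)+\sum_{n<N}\operatorname{KL}(\hat Q_{n,n+1}\|P_{n,n+1}).$$

Each term is at most the corresponding $\chi^2$ divergence, whose expectation is at most $k^2/m$. Hence the minimum in (3.6) is at most $Nk^2/m$ for some path, and therefore for every optimal path.

For an optimal path, Pinsker's inequality gives $\|s_n-P_n\|_1\le(2Nk^2/m)^{1/2}\le\gamma$ for every $n$. A label that maximizes $s_n$ then satisfies (1.2) □

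## 4. Discussion

We asked whether the equivalence between HMMs and LC-CRFs extends to their two classifiers. Without ties and with finite $\Omega$, a MAP is always an MPM with the same states. An MPM can be approximated by a MAP at polynomial cost when the number of labels is fixed. Exact conversion, however, can require $\exp(cN^{1/3})$ states for two labels and binary observations, and it is impossible for two-state HMMs with Gaussian noise.

We have not determined the exact growth rate. For binary observations the worst case lies between $\exp(cN^{1/3})$ and $2^N$. The exponent $1/3$ comes from about $\log K$ applications of Lemma 4, each consuming about $\log^2K$ bits of precision, and we expect that it can be raised to $1$. Also, the potentials of Proposition 2 depend on the position. Whether one fixed homogeneous HMM with finite $\Omega$ has a superpolynomial cost remains open.
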